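# The Number of Subcontrollers Needed for Real-Time Passivity-Based Gain Scheduling with Scheduling Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many linear time-invariant (LTI), very strictly passive (VSP) subcontrollers are needed for scheduling matrices to reproduce a time-varying VSP controller in real time. The targets are finite-order linear controllers with at least two channels. They are uniformly exponentially stable and uniformly input strictly passive, with bounded coefficients and rate-bounded input, output, and feedthrough matrices. The scheduler may have memory, but has no preview. For given dimensions and bounds, one fixed bank of $O(\log\log(1/\eta))$ subcontrollers, of unrestricted order, reproduces every target to within $\eta$ in the infinite-horizon induced $\mathcal L_2$ norm. A matching lower bound holds already for a first-order lag with a slowly scheduled pole. When the poles of the bank are confined to a sufficiently large fixed disk, total order proportional to $\log(1/\eta)$ is sufficient and, for the same lag, necessary. Without the rate bound, no bank has error below $1/5$ on an explicit family.

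## I. Introduction

A passive plant in negative feedback with a very strictly passive (VSP) controller is $\mathcal L_2$-stable [1]. This guarantee needs no accurate plant model and allows the controller to vary in time, which makes it a natural basis for gain scheduling.

Damaren [2], and later Forbes and Damaren [3], showed that strict passivity survives when each subcontroller in a parallel bank is multiplied at its input and output by the same scalar signal. Moalemi and Forbes [4] replaced the signals by matrices, proved that the VSP property is retained, and observed better tracking in simulation. They extended the architecture to QSR-dissipative systems in [5]. Wang and Forni [6] use a related discrete-time structure for identification, and note that its expressive power is hard to characterize. All of these results certify what the architecture produces. They do not say which controllers it can produce, or how many subcontrollers are needed to do so.

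The difficulty is that the poles of a linear time-invariant (LTI) bank cannot move, whereas those of a linear parameter-varying controller can. Moreover, the scheduler must weight the present input before it knows how the parameters will evolve. This paper resolves both questions for uniformly stable, uniformly VSP, rate-bounded linear controllers of finite order with $n\ge2$ channels, when the scheduler is causal and may have memory.

1. A single bank of $O(\log\log(1/\eta))$ subcontrollers approximates, to within $\eta$, all such controllers with given dimensions and bounds. Another bank does so with bounded poles and total order $O(\log(1/\eta))$ (Theorem 1).
2. Both rates are optimal, already for a first-order lag whose pole moves arbitrarily slowly (Theorems 2 and 3). In particular, no finite bank reproduces this lag exactly in real time.
3. The rate bound, which is not needed for stability, cannot be dropped from the approximation theorem (Theorem 4).

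The closest earlier synthesis results concern time-varying passive networks [7]–[9]. Their general realizations place time-varying couplings inside feedback loops around the storage elements, which the parallel architecture does not allow. Fixed filter banks with scheduled output weights are also standard in parameter-varying modeling [10], but are not passive by construction. The proofs below borrow time-varying spectral factorization [11], commutation among identical filters [12], and geometric splitting of a convolution history [13]. The determinant argument in Theorem 3 is analogous to the volume counting behind data-rate theorems [14].

Section II fixes notation, and Section III states the problem and gives two constructions. Section IV proves the four theorems. Section V draws a closed-loop consequence for a robot, and Section VI concludes.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $\operatorname{sym}X=(X+X^{\mathsf T})/2$. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix, the $\mathcal L_2$ norm of a signal, or the induced $\mathcal L_2$ norm of an operator. The inner product and norm on $[0,T]$ are $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_{2T}$. An impulse response $g$ has $\mathcal L_1$ norm $\|g\|_1$ and transfer function $\hat g$. The indicator of a condition is $\mathbb 1[\cdot]$. Systems start from rest unless stated otherwise.

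### B. Definitions

**Definition 1 (Passivity [1]).** A square system $y=\mathcal Gu$ is VSP if there are $\delta,\varepsilon>0$ such that
$$\langle u,y\rangle_T\ge\delta\|u\|_{2T}^2+\varepsilon\|y\|_{2T}^2$$
for all $u$ and $T$. It is input strictly passive (ISP) if this holds with $\varepsilon=0$, and passive if it holds with $\delta=\varepsilon=0$.

An ISP system with finite gain is VSP. Throughout, LTI systems are real, rational, proper, and stable. Such a system is VSP exactly when $G(\mathrm j\omega)+G(\mathrm j\omega)^*\succ0$ for all $\omega\in\mathbb R\cup\{\infty\}$.

**Definition 2 (Feedthrough and Kernel).** The operator
$$y(t)=D(t)u(t)+\int_0^tK(t,s)u(s)\,ds$$
has *feedthrough* $D$ and *kernel* $K$.

If $\|K(t,s)\|\le g(t-s)$, the integral part has norm at most $\|g\|_1$ by Young's inequality.

## III. Problem Formulation

### A. Matrix-Gain-Scheduling Architecture

A *bank* is a list of $n\times n$ LTI VSP subcontrollers $\mathcal G_1,\dots,\mathcal G_N$. Following [4], bounded measurable scheduling matrices $\Phi_i(t)\in\mathbb R^{n\times n}$ define
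$$\bar{\mathcal G}u=\sum_{i=1}^N\Phi_i^{\mathsf T}\,\mathcal G_i(\Phi_iu).\tag{1}$$
The positive output weights of [4] have been absorbed into the $\mathcal G_i$. The *total order* of the bank is the sum of their McMillan degrees.

The controller to be reproduced, $\mathcal K$, is
$$\dot x=A(t)x+B(t)u,\qquad y=C(t)x+D(t)u,\tag{2}$$
with $x\in\mathbb R^m$ and $u,y\in\mathbb R^n$. Its transition matrix is $\Psi$, and its kernel is $K(t,s)=C(t)\Psi(t,s)B(s)$.

**Definition 3 (Target Class).** For $\kappa,a,\delta>0$, the class $\mathcal C(n,m,\kappa,a,\delta)$ consists of all measurable coefficient paths in (2) such that

- $A,B,C,D$ are bounded in norm by $\kappa$,
- $B,C,D$ are $\kappa$-Lipschitz in time,
- $\|\Psi(t,s)\|\le\kappa e^{-a(t-s)}$ for $t\ge s$, and
- $\langle u,\mathcal Ku\rangle_T\ge\delta\|u\|_{2T}^2$ for all $u$ and $T$.

Every target is VSP. No storage function is assumed to be known, and the coefficients may depend on any number of scheduling parameters.

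**Definition 4 (Real-Time Accuracy).** A quantity is *causal* if its value at time $t$ is determined by $t$ and the coefficients of (2) on $[0,t]$. A bank has *accuracy* $\eta>0$ on a family of targets if there is a causal rule for the $\Phi_i$ such that $\|\mathcal K-\bar{\mathcal G}\|\le\eta$ for every member of the family.

Thus, the bank is chosen before the target is revealed.

### B. Scheduling Matrix Constructions

A *cell* is an operator $\Phi^{\mathsf T}\mathcal G\Phi$, where $\mathcal G$ is a $2\times2$ LTI VSP system and $\Phi(t)\in\mathbb R^{2\times n}$. For $n\ge2$, up to $\lfloor n/2\rfloor$ cells fit into one term of (1). Their LTI parts are placed on the diagonal and their scheduling matrices are stacked. Unused channels receive unit gain and a zero scheduling row. It therefore suffices to count cells.

**Lemma 1.** Every square LTI VSP transfer matrix, of any size, is a finite sum
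$$G=G_{\rm sk}+\sum_iT_i^{\mathsf T}G_iT_i,$$
where $G_{\rm sk}$ is constant and skew-symmetric, the $T_i$ are constant real matrices, and the $G_i$ are $2\times2$ LTI VSP systems.

*Proof.* Let $H(\omega)=G(\mathrm j\omega)+G(\mathrm j\omega)^*$. Its values on $\mathbb R\cup\{\infty\}$ form a compact set of positive definite matrices. This set lies in the interior of a polytope with positive definite vertices. By spectral decomposition of the vertices, it lies in the interior of a cone generated by finitely many matrices $v_iv_i^*$.

Let $\mathcal R$ be a linear right inverse of $q\mapsto\sum_iq_iv_iv_i^*$. Each $H(\omega_0)$ has a representation with a strictly positive coefficient vector $q^0$. The vector $q^0+\mathcal R(H(\omega)-H(\omega_0))$ represents $H(\omega)$ and is positive near $\omega_0$. A partition of unity then gives continuous positive coefficients on all of $\mathbb R\cup\{\infty\}$.

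Approximate these uniformly by real rational functions $\tilde q_i$, and set
$$q=\tilde q+\mathcal R\Big(H-\sum_i\tilde q_iv_iv_i^*\Big).$$
For a close enough approximation, the $q_i$ are rational, bounded, and positive on $\mathbb R\cup\{\infty\}$, and $H=\sum_iq_iv_iv_i^*$.

Partial fractions give $q_i(\omega)=2\operatorname{Re}g_i(\mathrm j\omega)$, where $g_i$ is stable, proper, and rational with complex coefficients. The function $G-\sum_ig_iv_iv_i^*$ is stable and has zero Hermitian part on the imaginary axis, so it is a skew-Hermitian constant. Write $g_i=g_i'+\mathrm jg_i''$ and $v_i=v_i'+\mathrm jv_i''$ with real coefficients. Taking real-coefficient parts yields the stated sum, with
$$T_i=\begin{bmatrix}v_i'&v_i''\end{bmatrix}^{\mathsf T},\qquad G_i=\begin{bmatrix}g_i'&g_i''\\-g_i''&g_i'\end{bmatrix}.$$
The matrix $G_i(\mathrm j\omega)$ is normal, with eigenvalues $g_i(\mathrm j\omega)$ and $\overline{g_i(-\mathrm j\omega)}$. Both have positive real part, so $G_i$ is VSP. ∎

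The second construction realizes kernels that need not be passive, at the price of some feedthrough.

**Definition 5 (Block Term).** A *block term* of step $h$, rank $r$, and weight $\mu$ is a function
$$F(t,s)=L_{\lfloor s/h\rfloor}(t)R(s),\qquad 0\le s\le t.$$
Here $L_k(t)\in\mathbb R^{n\times r}$, defined for $t\ge kh$, and $R(s)\in\mathbb R^{r\times n}$ are causal. They satisfy
$$\sum_{0\le k\le t/h}\|L_k(t)\|^2\le\ell^2,\qquad\|R(s)\|\le\varrho,$$
for positive constants with $\ell\varrho=\mu$.

**Lemma 2.** Let $F$ be a block term, $g_0\in\mathcal L_1$, and $T>0$. Let $g\neq0$ be a finite real sum of decaying exponentials. There are $r(\lceil T/h\rceil+1)$ cells, with bounded causal scheduling and the common LTI part
$$\begin{bmatrix}\|g\|_1&0\\ \hat g&\|g\|_1\end{bmatrix},\tag{3}$$
whose sum has feedthrough of norm at most $2\mu\|g\|_1$. Its integral part differs from the operator with kernel $g_0(t-s)F(t,s)$ by at most
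$$\mu\|g-g_0\|_1+2\mu\int_T^\infty|g_0(\tau)|\,d\tau\tag{4}$$
in norm.

*Proof.* System (3) is VSP because $|\hat g(\mathrm j\omega)|\le\|g\|_1$. Let $Q=\lceil T/h\rceil+1$. For each residue $q$ modulo $Q$, let $k_q(t)$ be the largest integer $k\le t/h$ with $k\equiv q$. Set $L_k=0$ for $k<0$, and let $\sigma^2=\ell/\varrho$. For $i=1,\dots,r$, give cell $(q,i)$ the scheduling matrix
$$\begin{bmatrix}\sigma\,\mathbb 1[\lfloor t/h\rfloor\equiv q]\,e_i^{\mathsf T}R(t)\\ \sigma^{-1}e_i^{\mathsf T}L_{k_q(t)}(t)^{\mathsf T}\end{bmatrix}.$$
The total feedthrough is
$$\|g\|_1\Big(\sigma^2R^{\mathsf T}R+\sigma^{-2}\sum_qL_{k_q}L_{k_q}^{\mathsf T}\Big),$$
which has norm at most $2\mu\|g\|_1$.

The total kernel is $g(t-s)\tilde F(t,s)$, where $\tilde F(t,s)=L_{k_q(t)}(t)R(s)$ for $q\equiv\lfloor s/h\rfloor$. Both $F$ and $\tilde F$ are bounded by $\mu$. If $t-s\le T$, then $\lfloor t/h\rfloor-\lfloor s/h\rfloor\le Q-1$, so $\tilde F(t,s)=F(t,s)$. Young's inequality applied to $g\tilde F-g_0F=(g-g_0)\tilde F+g_0(\tilde F-F)$ gives (4). ∎

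## IV. Main Contribution

### A. Sufficient Size of the Bank

In this subsection, $c$ denotes positive constants depending only on $\kappa,a,\delta$. Constants $c_M$ may also depend on an integer $M$. Neither depends on $m$, $n$, or $\eta$. Let $b=a/3$.

The bank has two parts. A core of fixed size captures the target up to a small remainder and leaves some feedthrough unused. That feedthrough then pays for correcting the remainder by Lemma 2.

**Lemma 3.** Consider the targets in $\mathcal C(n,m,\kappa,a,\delta)$ with $B(0)=0$. For every $M\ge1$, there are at most $c_Mn$ cells with bounded causal scheduling and the following properties. Their LTI parts do not depend on the target, have total order at most $c_Mn$, and have poles of modulus at most $c_M$. Their sum has feedthrough $\tilde D$ and kernel $K-E$, where
$$\|\tilde D\|\le c_M,\qquad\big\|\operatorname{sym}(D-\tilde D)-\tfrac\delta2I\big\|\le c/M,\tag{5}$$
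$$\|E(t,s)\|\le cM^{-1/2}e^{-2b(t-s)},\qquad\|\partial_sE(t,s)\|\le ce^{-2b(t-s)}.\tag{6}$$
Moreover, $E(t,s)=C_E(t)\Psi_E(t,s)B_E(s)$ for a realization of order at most $c_M(m+n)$. Its coefficients are causal and bounded by $c_M$, the matrix $B_E$ is $c_M$-Lipschitz, and $\|\Psi_E(t,s)\|\le c_Me^{-2b(t-s)}$ for $t\ge s$.

*Proof. Step 1: Causal factorization.* Testing the ISP inequality on short pulses gives $\operatorname{sym}D\succeq\delta I$. Hence $S=D+D^{\mathsf T}-\delta I\succeq\delta I$. Consider the forward Riccati equation
$$\dot P=AP+PA^{\mathsf T}+B_wB_w^{\mathsf T},\qquad B_w=(B-PC^{\mathsf T})S^{-1/2},\qquad P(0)=0.$$
As long as its solution exists,
$$P(t)=\int_0^t\Psi(t,s)B_w(s)B_w(s)^{\mathsf T}\Psi(t,s)^{\mathsf T}ds\succeq0.\tag{7}$$
Along $\dot\xi=-A^{\mathsf T}\xi-C^{\mathsf T}u$, differentiation gives
$$\tfrac{d}{dt}(\xi^{\mathsf T}P\xi)+2u^{\mathsf T}B^{\mathsf T}\xi+u^{\mathsf T}Su=|B_w^{\mathsf T}\xi+S^{1/2}u|^2.$$
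Fix $T$ in the interval of existence and a terminal value $\xi(T)=\xi_T$. Choose $u=-S^{-1/2}B_w^{\mathsf T}\xi$, and put $v(t)=B(t)^{\mathsf T}\Psi(T,t)^{\mathsf T}\xi_T$. Integration and variation of constants yield
$$\begin{aligned}\xi_T^{\mathsf T}P(T)\xi_T&=-2\langle u,\mathcal Ku\rangle_T+\delta\|u\|_{2T}^2-2\langle u,v\rangle_T\\&\le-\delta\|u\|_{2T}^2+2\|u\|_{2T}\|v\|_{2T}\le\frac{\kappa^4}{2a\delta}|\xi_T|^2.\end{aligned}$$
Thus $P$ exists for all time, and both $P$ and $\dot P$ are bounded by $c$. Consequently, $B_w$ is bounded and Lipschitz with constant $c$. Also, $B_w(0)=0$.

Define $W(t,\tau)=C(t)\Psi(t,t-\tau)B_w(t-\tau)$ for $0\le\tau\le t$, and $W(t,\tau)=0$ for $\tau>t$. This function is causal and locally Lipschitz. It and its two first partial derivatives are bounded by $ce^{-3b\tau}$. The identity $B=B_wS^{1/2}+PC^{\mathsf T}$ and (7) give
$$K(t,s)=W(t,t-s)S(s)^{1/2}+\int_0^\infty W(t,t-s+\tau)W(s,\tau)^{\mathsf T}d\tau.\tag{8}$$

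*Step 2: Fixed filters.* Put $f(t,z)=z^{-2}W(t,-b^{-1}\log z)$ for $0<z\le1$, and $f(t,0)=0$. Then $f$ is bounded and Lipschitz in both variables, with constant $c$. Define
$$\tilde W(t,\tau)=\sum_{k=1}^Mf(t,k/M)\beta_k(\tau),\qquad\beta_k(\tau)=\binom Mke^{-(k+2)b\tau}(1-e^{-b\tau})^{M-k}.$$
This is $z^2$ times the Bernstein polynomial of $f(t,\cdot)$, evaluated at $z=e^{-b\tau}$. Bernstein approximation preserves uniform bounds and Lipschitz constants, and its error is at most the Lipschitz constant times $M^{-1/2}$. Therefore,
$$\|\tilde W-W\|\le cM^{-1/2}e^{-2b\tau},\qquad\|\tilde W\|+\|\partial_t\tilde W\|+\|\partial_\tau\tilde W\|\le ce^{-2b\tau}.$$
Let $\tilde K$ be the right side of (8) with $\tilde W$ in place of $W$. These bounds imply (6) for $E=K-\tilde K$.

*Step 3: Realization by cells.* Let $\beta=(0,\beta_1,\dots,\beta_M)^{\mathsf T}$ and $e_0=(1,0,\dots,0)^{\mathsf T}$. Let $G_M$ be the LTI system with feedthrough $\frac12e_0e_0^{\mathsf T}+M^{-2}I$ and impulse response
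$$\beta(\tau)e_0^{\mathsf T}+\int_0^\infty\beta(\tau+r)\beta(r)^{\mathsf T}dr.$$
It is VSP, because on the imaginary axis
$$G_M+G_M^*=(e_0+\hat\beta)(e_0+\hat\beta)^*+2M^{-2}I.$$
Stack $S(t)^{1/2},f(t,1/M)^{\mathsf T},\dots,f(t,1)^{\mathsf T}$ vertically to form $\Theta(t)$. The operator $\Theta^{\mathsf T}(G_M\otimes I_n)\Theta$ has kernel $\tilde K$. Its feedthrough is $S/2+M^{-2}\Theta^{\mathsf T}\Theta$, where $\|\Theta\|^2\le cM$.

Apply Lemma 1 to $G_M$, which depends only on $M$ and $b$. Each $2\times2$ summand gives $n$ cells. Omitting the constant skew term changes only the skew part of the feedthrough, which proves (5).

Finally, let $(A_M,B_M,C_M)$ be a minimal realization of the strictly proper part of $G_M$. Its poles are real and at most $-3b$. The required realization of $E$ is
$$A_E=\operatorname{diag}(A,A_M\otimes I),\quad B_E=\begin{bmatrix}B\\(B_M\otimes I)\Theta\end{bmatrix},\quad C_E=\begin{bmatrix}C&-\Theta^{\mathsf T}(C_M\otimes I)\end{bmatrix}.\qquad∎$$

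**Theorem 1.** Let $n\ge2$ and $0<\eta\le e^{-e}$. For each of the following conditions, there is a bank that satisfies it and has accuracy $\eta$ on $\mathcal C(n,m,\kappa,a,\delta)$.

(a) The number of subcontrollers is at most $c(1+m/n)\log\log(1/\eta)$.

(b) The total order is at most $c(m+n)\log(1/\eta)$, and all poles have modulus at most $c$.

In both cases, one scheduling matrix is uniformly positive definite and $\bar{\mathcal G}$ is VSP.

*Proof. Step 1: Reduction to $B(0)=0$.* Extend the target to $[-\theta,0]$ by
$$A=-aI,\qquad B(t)=(1+t/\theta)B(0),\qquad C=C(0),\qquad D=D(0).$$
On inputs supported in $[-\theta,0]$, the integral part of the extended operator has norm at most $\kappa^3\sqrt{\theta/(2a)}$. Choose $\theta$ so that this equals $\delta/2$. Since $\operatorname{sym}D(0)\succeq\delta I$, the extended system is ISP with constant $\delta/2$.

The extension is known at time zero, and it acts as the original target on inputs supported in $t\ge0$. After shifting time and changing the class constants, it may therefore be assumed that $B(0)=0$.

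*Step 2: The remainder has small weight.* Apply Lemma 3 and put $F(t,s)=e^{b(t-s)}E(t,s)$. With $s_j=2^{-j}\lfloor2^js\rfloor$, write $F=\sum_{j=0}^{J+1}F_j$, where
$$F_0=F(t,s_0),\qquad F_j=F(t,s_j)-F(t,s_{j-1})\ \ (1\le j\le J),\qquad F_{J+1}=F(t,s)-F(t,s_J).$$
For $j\le J$, $F_j$ is a block term of step $h=2^{-j}$ with $R=I_n$. By (6),
$$\|L_k(t)\|\le c\min\{M^{-1/2},2^{-j}\}\,e^{-b(t-kh)}.$$
Since $\sum_{k\le t/h}e^{-2b(t-kh)}\le c/h$, the weights of these terms sum to at most
$$c\sum_{j\ge0}2^{j/2}\min\{M^{-1/2},2^{-j}\}\le cM^{-1/4}.$$
Let $\Psi_F(t,s)=e^{b(t-s)}\Psi_E(t,s)$. Then $F_{J+1}$ is a block term of step $h=2^{-J}$, with
$$L_k(t)=C_E(t)\Psi_F(t,kh),\qquad R(s)=\Psi_F(s_J,s)B_E(s)-B_E(s_J).$$
Here $\ell\le c_Mh^{-1/2}$ and $\varrho\le c_Mh$, so its weight is at most $c_M2^{-J/2}$.

Choose first $M$ and then $J$ so that the bound $c/M$ in (5) is at most $\delta/16$ and the total weight is at most $b\delta/32$. Both choices depend only on $\kappa,a,\delta$. Thus $F$ is a sum of at most $c$ block terms, each with step at least $1/c$ and rank at most $c(m+n)$.

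*Step 3: Correction for (b).* Apply Lemma 2 to every $F_j$ with $g=g_0=e^{-b\tau}$. The added feedthrough has norm at most $\delta/16$. By (4), the error in the integral part is at most $ce^{-bT}$, which is at most $\eta$ for some $T\le c\log(1/\eta)$. This takes at most $c(m+n)\log(1/\eta)$ cells, each of order one with its pole at $-b$.

*Step 4: Correction for (a).* Let $T_i=2^iT_0$, where $T_0\ge1$ is chosen below. In this step, Lemma 2 is applied to finitely many nonzero functions $g_0$ of bounded support, with $T$ the right endpoint of the support. Sums of decaying exponentials are dense in $\mathcal L_1$. Each $g$ can therefore be chosen, independently of the target, so that $\|g\|_1\le2\|g_0\|_1$ and all the errors (4) sum to at most $\eta/2$.

For lags $t-s<T_0$, use the terms $F_j$ with $g_0(\tau)=e^{-b\tau}\mathbb 1[\tau<T_0]$. This takes at most $cT_0(m+n)$ cells and adds feedthrough of norm at most $\delta/8$.

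For lags in $[T_i,2T_i)$, let $g_0$ be the indicator of that interval. Let $c_1$ be the bound on $\|A_E\|$ from Lemma 3, and use the block term
$$h=\frac{bT_i}{c_1},\qquad L_k(t)=\mathbb 1[t-kh\ge T_i]\,C_E(t)\Psi_E(t,kh),\qquad R(s)=\Psi_E(h\lfloor s/h\rfloor,s)B_E(s).$$
It equals $E(t,s)$ on these lags. The backward transition in $R$ has norm at most $e^{c_1h}=e^{bT_i}$, so $\varrho\le ce^{bT_i}$. Forward decay gives $\ell\le ce^{-2bT_i}$. The added feedthrough therefore has norm at most $cT_ie^{-bT_i}$. Fix $T_0$, depending only on $\kappa,a,\delta$, so that the sum of these bounds over all $i\ge0$ is at most $\delta/16$.

Because $h$ is proportional to $T_i$, each interval takes at most $c(m+n)$ cells, regardless of its length. By (6), lags beyond $c\log(1/\eta)$ contribute at most $\eta/2$ and are omitted. Hence at most $c\log\log(1/\eta)$ intervals are needed.

*Step 5: Matching the feedthrough.* In either case, let $Y(t)$ be $D(t)$ minus the feedthrough constructed so far. By (5) and the bounds above, $\|Y\|\le c$ and $\operatorname{sym}Y\succeq(\delta/4)I$. Let $Y_{\rm sk}=Y-\operatorname{sym}Y$. For $i=1,\dots,n$, add a static cell whose LTI part and scheduling matrix are
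$$\begin{bmatrix}\epsilon&-1\\1&\epsilon\end{bmatrix},\qquad\begin{bmatrix}e_i^{\mathsf T}\\ \frac12e_i^{\mathsf T}Y_{\rm sk}^{\mathsf T}\end{bmatrix}.$$
These cells sum to $Y_{\rm sk}+\epsilon(I+Y_{\rm sk}Y_{\rm sk}^{\mathsf T}/4)$. For a small fixed $\epsilon>0$, the feedthrough still missing is symmetric and at least $(\delta/8)I$. Supply it with the subcontroller $I_n$, scheduled by its square root.

The feedthrough now equals $D$, so $\|\mathcal K-\bar{\mathcal G}\|\le\eta$. Packing the cells gives the stated counts. The last branch is ISP, the others are passive, and all have finite gain. Thus $\bar{\mathcal G}$ is VSP. ∎

### B. Necessary Size of the Bank

Fix any $n\ge1$ and any rate $\nu>0$. Consider the family of scheduled lags
$$\dot x=-\rho(t)x+u,\qquad y=x+u,\qquad1\le\rho\le2,\quad|\dot\rho|\le\nu,\tag{9}$$
with $x,u\in\mathbb R^n$ and $\rho$ Lipschitz. These targets belong to $\mathcal C(n,n,2,1,1)$ and have gain at most $2$.

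Let $(A_{\rm b},B_{\rm b},C_{\rm b},D_{\rm b})$ be a minimal realization of $\mathcal G=\operatorname{diag}(\mathcal G_1,\dots,\mathcal G_N)$, with state $z$. Stack the scheduling matrices into $\Phi(t)\in\mathbb R^{nN\times n}$. By the Kalman–Yakubovich–Popov lemma [1], a minimal realization of a passive LTI system has a positive definite quadratic storage function. Choose coordinates in which it is $|z|^2/2$. Then $\|e^{A_{\rm b}t}\|\le1$, and the input and output of (1) satisfy
$$\tfrac{d}{dt}\tfrac12|z|^2\le u^{\mathsf T}y\tag{10}$$
from any initial state. No numerical bound on the scheduling matrices is assumed below.

**Lemma 4.** Suppose a bank has accuracy $\eta\le1$ on (9). For every admissible $\rho$ and $t_0\ge0$, the following hold.

(i) The state reached from rest satisfies $|z(t_0)|\le\sqrt6\,\|u\|$.

(ii) For every $z_0$, the free response $y_0(t)=\Phi(t)^{\mathsf T}C_{\rm b}e^{A_{\rm b}(t-t_0)}z_0$, $t\ge t_0$, satisfies $\|y_0\|\le\sqrt6\,|z_0|$.

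*Proof.* Since $\|\bar{\mathcal G}\|\le3$, integrating (10) gives (i). For (ii), start from $z_0$ at time $t_0$ and apply an input supported in $[t_0,T]$. Then
$$0\le\tfrac12|z_0|^2+\langle u,y_0\rangle_T+3\|u\|^2.$$
Take $u=-y_0/6$ on $[t_0,T]$ and let $T\to\infty$. ∎

Both lower bounds compare the *base trajectory* $\rho\equiv2$ with trajectories that leave it. The *branch at $\sigma$* equals $2$ until time $\sigma$, and equals $\max\{1,2-\nu(t-\sigma)\}$ afterward. Its scheduling matrix $\Phi^\sigma$ agrees with that of the base trajectory on $[0,\sigma]$, by causality. If the input vanishes after $\sigma$, the target output on this branch is
$$y(t)=\chi e^{-(t-\sigma)}x(\sigma),\qquad t\ge\sigma+1/\nu,\qquad\chi=e^{-1/(2\nu)}.\tag{11}$$

**Theorem 2.** There is a constant $c_\nu$, depending only on $\nu$, such that every bank of $N$ subcontrollers with accuracy $\eta$ on (9) satisfies
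$$\eta\ge\exp(-c_\nu3^N),$$
whatever the orders and poles of its subcontrollers.

*Proof.* Assume $\eta\le1$. Let $J=N+1$, let $\tau_0\ge\max\{1,1/\nu\}$ be chosen below, and set
$$\tau_j=3^j\tau_0,\qquad T=\tau_J+1,\qquad\sigma_j=T-\tau_j,\qquad j=1,\dots,J.$$
For $\xi\in\mathbb R^n$, let $u_i(s)=e^{2(\sigma_i-s)}\xi$ on $[\sigma_i-1,\sigma_i]$, and zero elsewhere. Then $\|u_i\|\le e^2|\xi|$. On the base trajectory, this input produces $x(\sigma_i)=\xi$.

Let $V_i(t)\xi\in\mathbb R^{nN}$ be the output of $\mathcal G$ when $u_i$ is applied through the *base* scheduling matrix. For $t\in[T,T+1]$, define the $nJ\times nJ$ matrix $Z(t)$ with blocks
$$Z_{ji}(t)=\chi^{-1}e^{t-T}e^{2\tau_i-\tau_j}\,\Phi^{\sigma_j}(t)^{\mathsf T}V_i(t).$$
This matrix factors through $\mathbb R^{nN}$, so its rank is at most $n(J-1)$. Put $c_0=6e^3/\chi$. In what follows, signal norms are taken on $[T,T+1]$.

If $i\ge j$, then $u_i$ ends no later than $\sigma_j$. Hence $(\Phi^{\sigma_j})^{\mathsf T}V_i\xi$ is the actual output of (1) on the branch at $\sigma_j$. By (11), the target output is $\chi e^{-(t-T)}e^{\tau_j-2\tau_i}\xi$. Therefore,
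$$\|(Z_{ji}-I)\xi\|\le c_0e^{2\tau_J}\eta\,|\xi|.\tag{12}$$
If $i<j$, apply Lemma 4(i) on the base trajectory and Lemma 4(ii) on the branch, both at time $T$. Since $2\tau_i-\tau_j\le-\tau_j/3$,
$$\|Z_{ji}\xi\|\le c_0e^{-\tau_j/3}|\xi|.\tag{13}$$

Let $U$ be the $J\times J$ matrix with entries $U_{ji}=\mathbb 1[i\ge j]$. Its inverse is the identity minus a shift, so every singular value of $U$ is at least $1/2$. Since $Z(t)$ has nullity at least $n$, it follows that $\|Z(t)-U\otimes I_n\|_F^2\ge n/4$. Integrate over $[T,T+1]$, and sum the squares of (12) and (13) over an orthonormal basis of vectors $\xi$. This gives
$$\frac14\le c_0^2J^2e^{4\tau_J}\eta^2+c_0^2\sum_{j\ge1}j\exp(-2\cdot3^{j-1}\tau_0).$$
Choose $\tau_0$, depending only on $\nu$, so that the last term is at most $1/8$. Then $\eta\ge e^{-2\tau_J}/(3c_0J)$, which proves the theorem. ∎

**Theorem 3.** There are constants $\Delta,\eta_0>0$, depending only on $\nu$, with the following property. If a bank has accuracy $\eta$ on (9), its poles $\lambda_i$, counted with multiplicity, satisfy
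$$\sum_i|\operatorname{Re}\lambda_i|\ge\frac n\Delta\log\frac{\eta_0}{\eta}.$$

*Proof.* Put $q=e^{-2\Delta}$ and $p=\chi e^{-\Delta}/\sqrt2$. Choose $\Delta\ge\max\{1,1/\nu\}$ so large that $12q\le p/10$, and let $\eta_0=p/22$. It may be assumed that $\eta\le p/10$, since otherwise the right side is negative.

Let $t_k=k\Delta$ for $k\ge1$, and let $\Gamma=e^{A_{\rm b}\Delta}$. On the base trajectory, let $X_k$ and $Z_k$ map an input in $\mathcal L_2[0,t_k]$ to $x(t_k)$ and $z(t_k)$, respectively. Then $\|Z_k\|\le\sqrt6$ and
$$X_kX_k^*=g_k^2I,\qquad g_k=\tfrac12\sqrt{1-e^{-4t_k}}\in[2/5,1/2].$$
For a bank state $z_0$ at time $t_{k+1}$, let $y_0$ be its free response on the branch at $t_k$, and define
$$\Lambda_kz_0=\int_{t_{k+1}}^\infty\sqrt2\,e^{-(t-t_{k+1})}y_0(t)\,dt.$$
Lemma 4, causality, and (11) give
$$\|\Lambda_k\|\le\sqrt6,\qquad\|\Lambda_k\Gamma Z_k-pX_k\|\le\eta.\tag{14}$$

The next step finds inputs that leave no trace in the target but must leave one in the bank. For $\xi\in\mathbb R^n$, let $u'=X_k^*\xi/g_k$, so that $\|u'\|=|\xi|$ and $X_ku'=g_k\xi$. Let $u''$ be the least-norm input on $[t_k,t_{k+1}]$ with $X_{k+1}u''=-qg_k\xi$. Its norm is $qg_k|\xi|/g_1\le2q|\xi|$.

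The map $U_k\xi=(u'+u'')/\sqrt2$ is thus a contraction into $\ker X_{k+1}$. Its range is orthogonal to $\ker X_k$, which is a subspace of $\ker X_{k+1}$ after extension by zero. If $\Pi_k$ is the orthogonal projector onto $\ker X_k$, then
$$\Pi_{k+1}\succeq\Pi_k+U_kU_k^*.\tag{15}$$
For $Y_k=Z_{k+1}U_k$, (14) gives
$$|\Lambda_kY_k\xi|\ge\frac{pg_k-\eta-12q}{\sqrt2}|\xi|\ge\frac p8|\xi|.\tag{16}$$

Now define
$$\Sigma_k=I+\eta^{-2}Z_k\Pi_kZ_k^*,\qquad\tilde\Sigma_k=I+\eta^{-2}\Gamma Z_k\Pi_kZ_k^*\Gamma^{\mathsf T}.$$
By (15) and $\|\Gamma\|\le1$,
$$\Sigma_{k+1}\succeq\tilde\Sigma_k+\eta^{-2}Y_kY_k^{\mathsf T},\qquad\tilde\Sigma_k\succeq\Gamma\Sigma_k\Gamma^{\mathsf T}.$$
Because $X_k\Pi_k=0$, (14) implies $\Lambda_k\tilde\Sigma_k\Lambda_k^{\mathsf T}\preceq7I$. Combining this with (16),
$$Y_k^{\mathsf T}\tilde\Sigma_k^{-1}Y_k\succeq\tfrac17(\Lambda_kY_k)^{\mathsf T}\Lambda_kY_k\succeq\eta_0^2I_n.$$
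The matrix determinant lemma now yields
$$\det\Sigma_{k+1}\ge(\eta_0/\eta)^{2n}(\det\Gamma)^2\det\Sigma_k.$$
However, $I\preceq\Sigma_k\preceq(1+6/\eta^2)I$ for every $k$. Hence $(\eta_0/\eta)^n\det\Gamma\le1$. Substituting $\det\Gamma=\exp(-\Delta\sum_i|\operatorname{Re}\lambda_i|)$ completes the proof. ∎

### C. Necessity of a Rate Bound

For piecewise constant $\rho(t)\in[0,1]$, consider
$$\dot x=-(\tfrac18+\rho^2)x+\rho u,\qquad y=u-\rho x,\qquad x,u\in\mathbb R^n.\tag{17}$$
Since
$$u^{\mathsf T}y-x^{\mathsf T}\dot x=|u-\rho x|^2+|x|^2/8\ge|u|^2/9,$$
this family meets every condition of $\mathcal C(n,n,2,1/8,1/9)$ except the Lipschitz condition.

**Theorem 4.** No bank has accuracy below $1/5$ on (17), even if the scheduler knows the whole trajectory in advance.

*Proof.* Suppose the accuracy is $\eta$, and fix an integer $T\ge1$. Let $\rho_k$ be a square wave of period $1/k$ that takes each of the values $0$ and $1$ half of the time. Apply $u_k=\rho_ke_1$ on $[0,T]$, so that $\|u_k\|^2=T/2$.

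As $k\to\infty$, the target state converges uniformly on $[0,T]$ to the solution of $\dot x=-\frac58x+\frac12e_1$, whose equilibrium is $\frac45e_1$. The energy supplied to the target therefore tends to $T/10+O(1)$, where the last term is bounded independently of $T$.

The integral parts of the target and of (1) are compact on $\mathcal L_2[0,T]$. A compact perturbation cannot reduce the norm of a multiplication operator on this space. Hence $\|\Phi^{\mathsf T}D_{\rm b}\Phi-I\|\le\eta$ almost everywhere.

Since $\operatorname{sym}D_{\rm b}\succ0$, the expression $\|v\|_D^2=\langle v,D_{\rm b}v\rangle_T$ defines an equivalent Hilbert norm. The bank inputs $v_k=\Phi u_k$ are bounded in this norm. Along a subsequence, they converge weakly to some $v$, and
$$\|v_k\|_D^2\to V\ge(1-\eta)T/2.$$
Now $v_k=\rho_kv_k$ and $\|\rho_kv\|_D^2\to\|v\|_D^2/2$. Pairing $v_k$ with $\rho_kv$ and using the Cauchy–Schwarz inequality gives $\|v\|_D^2\le V/2$. Compactness of $\mathcal G-D_{\rm b}$ and passivity of $\mathcal G$ then give
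$$\lim_k\langle v_k,\mathcal Gv_k\rangle_T=V+\langle v,\mathcal Gv\rangle_T-\|v\|_D^2\ge(1-\eta)T/4.$$
This is the limiting energy supplied to (1). It differs from that supplied to the target by at most $\eta T/2$. Dividing by $T$ and letting $T\to\infty$ yields $(1-\eta)/4\le1/10+\eta/2$, so $\eta\ge1/5$. ∎

### D. Discussion

Let $m=n\ge2$, $\kappa\ge2$, and $a,\delta\le1$, so that the target class contains (9). By Theorems 1(a) and 2, the least number of subcontrollers with accuracy $\eta$ is
$$N(\eta)=\Theta\big(\log\log(1/\eta)\big)\qquad(\eta\to0).$$
By Theorems 1(b) and 3, the least total order with poles in a sufficiently large fixed disk is $\Theta(n\log(1/\eta))$. The implied constants do not depend on $n$. The two optimal rates are attained here by different banks, and the constants have not been optimized.

The bounds count the bank, and not the computation performed by the scheduler. The scheduler of Theorem 1 integrates a Riccati equation, stores transition matrices, and produces scheduling matrices with jumps. It never uses the controller input. Errors in its computations cannot destroy passivity, since (1) is passive for all scheduling matrices.

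Scheduler memory fits within [4], where the matrices may depend on an arbitrary external signal. It is also unavoidable. Take two trajectories of (9) that agree on $[0,1]$ and $[2,3]$, but have different integrals over $[1,2]$. The targets map inputs on $[0,1]$ to different outputs on $[2,3]$. Scheduling matrices that depend only on $(\rho(t),t)$ produce the same map for both, so their error has a positive lower bound independent of the bank.

## V. Application Example

### A. Plant and Target Controller

Consider the rigid two-link robot of [4],
$$M(q)\ddot q=f_{\rm non}(q,\dot q)-K_{\rm p}q+d-y_{\rm c},$$
with proportional prewrap $K_{\rm p}\succ0$, disturbance torque $d$, and controller output $y_{\rm c}$. From rest at $q=0$, the map from $d-y_{\rm c}$ to $\dot q$ is passive, whatever the link masses and lengths.

Let the target have input $\dot q$ and coefficients that are Lipschitz functions of a bounded, rate-bounded vector $\zeta(t)$ of task parameters. Suppose that
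$$\operatorname{sym}A(\zeta)\preceq-aI,\qquad C(\zeta)=B(\zeta)^{\mathsf T},\qquad\operatorname{sym}D(\zeta)\succeq\delta I.$$
This includes damped resonant filters whose frequencies, damping, and joint directions are all scheduled. The storage function $|x|^2/2$ shows that every such path belongs to one class $\mathcal C(2,m,\kappa,a,\delta)$.

### B. Comparison

**Corollary 1.** Let a passive plant, possibly nonlinear, have input $d-y_{\rm c}$ and output $u_{\rm c}$. Suppose that with $y_{\rm c}=\mathcal Ku_{\rm c}$, where $\mathcal K\in\mathcal C(n,m,\kappa,a,\delta)$, every closed-loop trajectory satisfies $\|e\|_{2T}\le\gamma\|d\|_{2T}$ for a plant signal $e$. If $\|\mathcal K-\bar{\mathcal G}\|\le\eta<\delta$, then every closed-loop trajectory with $y_{\rm c}=\bar{\mathcal G}u_{\rm c}$ satisfies
$$\|e\|_{2T}\le\frac{\gamma}{1-\eta/\delta}\|d\|_{2T}.$$

*Proof.* Passivity of the plant gives
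$$\langle u_{\rm c},d\rangle_T\ge\langle u_{\rm c},\bar{\mathcal G}u_{\rm c}\rangle_T\ge(\delta-\eta)\|u_{\rm c}\|_{2T}^2,$$
so $\|u_{\rm c}\|_{2T}\le\|d\|_{2T}/(\delta-\eta)$. The same plant trajectory occurs with controller $\mathcal K$ and disturbance $d'=d+(\mathcal K-\bar{\mathcal G})u_{\rm c}$. Finally, $\|d'\|_{2T}\le\delta\|d\|_{2T}/(\delta-\eta)$. ∎

Any disturbance attenuation level that the target achieves on the robot is thus recovered to within a factor $1+\epsilon$ by $O(\log\log(1/\epsilon))$ fixed subcontrollers. Neither the bank nor the scheduler needs a model of the robot.

## VI. Closing Remarks

With a causal scheduler that has memory, the architecture of Moalemi and Forbes approximates every uniformly stable, uniformly VSP, rate-bounded linear controller of finite order with at least two channels. In the worst case, the number of subcontrollers required grows doubly logarithmically in the inverse error, and the total order under a pole bound grows logarithmically. The upper bound for a single channel, and the least total order when the poles are unrestricted, are not settled here.
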